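# Weighted Dissipative Gradient Descent Ascent: An Exactly Optimal Method for Constrained Min-max Problems under a Strong Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipative Gradient Descent Ascent (DGDA) damps the oscillations of gradient play with a friction term. We ask how much energy any algorithm can remove per gradient evaluation. We consider $L$-smooth min-max problems over convex sets of arbitrary dimension that satisfy a strong Minty condition with constant $\mu<L$. For every budget of $N$ oracle calls, we determine the best worst-case distance to the saddle point exactly. A projected DGDA method with suitable weights attains it, and no adaptive or randomized algorithm does better, even with function values and free projections. For $\kappa=L/\mu\ge2$ and $N\ge2$, the value and the weights have closed forms in Fibonacci polynomials. The optimal asymptotic factor for the squared distance is $1-\kappa^{-1}+O(\kappa^{-2})$ per call. We also obtain exact values for general convex growth conditions of slope below $L$, and for the expected gap under the plain Minty condition. The hard instances are nonconvex-nonconcave games on products of simplices.

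## I. Introduction

Gradient Descent Ascent (GDA) can gain energy at every iteration on problems whose continuous flow gains none. Zheng, Loizou, You and Mallada [1], building on [2], countered this effect with friction. For strongly convex-strongly concave problems, they reported that their DGDA method contracts the squared distance by $1-\kappa^{-1}+O(\kappa^{-2})$ per gradient. The standard estimate for Extra-Gradient and Optimistic GDA is $1-\kappa^{-1}/4$ [3], [4].

This comparison raises the question of where such improvements end. A richer filter, a nonlinear controller or a randomized rule might dissipate energy faster still.

The known lower bounds fix the order $\kappa\log(1/\varepsilon)$ [5], [6], but not the rate. They rest on unconstrained quadratics, on which the factor $1-2\kappa^{-1}$ is attainable to leading order [7]. Exact complexities are known for smooth convex and composite minimization [8]–[10] and for fixed-point iterations [11]. To our knowledge, no such result was available for smooth min-max problems or Lipschitz variational inequalities accessed through gradients.

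We answer the question for constrained problems under the hypothesis that dissipativity arguments naturally use: one inequality comparing the current point with the equilibrium. Our contributions are the following.

*1. Exact complexity:* For every $N$, the minimax error equals the value of an explicit convex program in $N+1$ scalar variables (Theorem 2). Its primal solution describes the hardest problems, and its multipliers are the weights of an optimal algorithm.

*2. An explicit optimal method:* Under the strong Minty condition, with $\kappa\ge2$ and $N\ge2$, we solve the program in closed form (Theorem 3). Constant weights come within a factor $\sqrt2$ of the optimum at every iteration (Corollary 4).

*3. Limits of structure and adaptivity:* The upper bounds hold for general Lipschitz operators, while the lower bounds use saddle functions. In this class, randomization, function values and different treatment of the two players therefore give no worst-case gain. Without a growth condition, we also find the exact constant in the $O(1/N)$ expected gap (Theorem 6).

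| Result | Setting | Constant $c$ |
|---|---|---|
| DGDA [1] | strongly convex-strongly concave, unconstrained | $1$ reported |
| Operator extrapolation [12] | strong Minty, constrained | $1$ attained |
| Shugart and Altschuler [7] | unconstrained quadratics | at most $8/(3\sqrt3)$ for symmetric Krylov methods; $2$ attained by asymmetric ones |
| This work | strong Minty, constrained, all algorithms | exactly $1$; exact error for every $N$ |

*Table I. The constant $c$ in the factor $1-c/\kappa$ for the squared distance per gradient, as $\kappa\to\infty$.*

*Outline:* Section II defines the problem class and the oracle. Section III derives the algorithm from an energy balance. Section IV states the results, and Section V works through an example. Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

We consider
$$\min_{x\in X}\max_{y\in Y}f(x,y),$$
where $X$ and $Y$ are closed convex subsets of Euclidean spaces. Write $z=(x,y)$, $C=X\times Y$ and $F=(\nabla_xf,-\nabla_yf)$. Let $\Pi$ be the projection onto $C$, and let $z_0\in C$ be the initial point.

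**Assumption 1 (Smoothness).** The function $f$ is defined on the whole space, and its gradient is $L$-Lipschitz.

**Assumption 2 (Dissipation toward one point).** There is a point $z^*\in C$ with $\|z_0-z^*\|\le R$ such that
$$\langle F(z),z-z^*\rangle\ge\psi(\|z-z^*\|^2)\qquad\text{for all }z\in C.\tag{1}$$

The case $\psi=0$ is the *Minty condition*. The case $\psi(s)=\mu s$ is the *strong Minty condition*, also called generalized strong monotonicity [12] or quasi-strong monotonicity [13]. It holds for every $\mu$-strongly convex-strongly concave problem, and we then set $\kappa=L/\mu$.

When $\psi\ge0$, the point $z^*$ is a global saddle point. Indeed, taking $y=y^*$ in (1) shows that $f(\cdot,y^*)$ is nondecreasing on every segment of $X$ leaving $x^*$. The argument for $y$ is symmetric.

**Assumption 3 (Growth).** The function $\psi:[0,\infty)\to[0,\infty)$ is convex, continuously differentiable, and vanishes exactly at $0$. Moreover,
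$$q:=\psi'(2R^2)/L<1.$$

For $\psi(s)=\mu s$ this says that $q=1/\kappa<1$. The assumption also covers growth $\mu\|z-z^*\|^p$ with $p>2$, subject to the slope bound.

**Definition 1 (Minimax error).** An $N$-call algorithm knows $X,Y,z_0,L,R$ and $\psi$. It makes $N$ adaptive queries, at points inside or outside $C$, and receives $f$ and $\nabla f$ at each. It may use randomness and unlimited computation, and it returns a point $\bar z\in C$. We define
$$\mathcal E_N=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|\bar z-z^*\|,$$
where the supremum covers all problems satisfying Assumptions 1 and 2, in all finite dimensions.

A call returns both partial gradients at one point. An alternating sweep that evaluates them at two different points counts as two calls.

## III. Weighted Dissipative Gradient Descent Ascent Algorithm

### A. Energy-Based Motivation

The DGDA update of [1] is
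$$z_{k+1}=z_k-\eta F(z_k)-\rho(z_k-\hat z_k),\qquad \hat z_{k+1}=\hat z_k-\rho(\hat z_k-z_k).$$
Write $F_k=F(z_k)$. At the recommended value $\rho=1/2$, subtracting the two equations gives $z_{k+1}-\hat z_{k+1}=-\eta F_k$. Hence, for $k\ge1$,
$$z_{k+1}=z_k-\tfrac\eta2F_k-\tfrac\eta2(F_k-F_{k-1}).\tag{2}$$
Friction at this value thus coincides with the optimistic correction of Popov [14].

A step of length $d_k$ changes the gradient by at most $Ld_k$. This change does work at most $Ld_kd_{k+1}$ during the next step. The worst case should occur when each change of gradient points along the following step, and that step is orthogonal to everything seen before.

The trajectory is then a staircase with orthogonal edges $\ell_1,\ell_2,\ldots$ ending at $z^*$. At its $k$-th corner, the left side of (1) is $L\ell_k\ell_{k+1}$ and the squared distance is $\sum_{t>k}\ell_t^2$. We will show that such staircases determine the complexity exactly.

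### B. Weighted DGDA Algorithm

We add a projection to (2) and let its two coefficients vary. Choose weights $a_1,\dots,a_N\ge0$ and $A_0,\dots,A_N>0$. Set $a_0=0$ and $F_{-1}=F_0$.

**Weighted DGDA:**
$$z_{k+1}=\Pi\Big(z_k-\frac{a_{k+1}}{A_k}F_k-\frac{a_k}{A_k}(F_k-F_{k-1})\Big),\qquad 0\le k<N.\tag{3}$$

Computing $z_1,\dots,z_N$ takes $N$ calls.

### C. Key Properties and Related Algorithms

**Lemma 1 (Energy balance).** Let $F$ be any $L$-Lipschitz operator on a closed convex set $C$, and let $u\in C$. Put $d_k=\|z_k-z_{k-1}\|$ for $1\le k\le N$, and $d_{N+1}=\|z_N-u\|$. Then the iterates (3) satisfy
$$\sum_{k=1}^N\Big[2a_k\langle F_k,z_k-u\rangle-(A_k-A_{k-1})\|z_k-u\|^2\Big]+T(d)\le A_0\|z_0-u\|^2,\tag{4}$$
where
$$T(d)=\sum_{k=1}^{N+1}A_{k-1}d_k^2-2L\sum_{k=1}^Na_kd_kd_{k+1}.$$

Suppose in addition that positive numbers $\ell_1,\dots,\ell_{N+1}$ and a number $\nu\ge0$ satisfy
$$A_{k-1}\ell_k=L(a_{k-1}\ell_{k-1}+a_k\ell_{k+1})\quad(1\le k\le N),\qquad (A_N-\nu)\ell_{N+1}=La_N\ell_N,\tag{5}$$
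where the term containing $a_0$ is zero. Then
$$T(d)=\nu d_{N+1}^2+L\sum_{k=1}^Na_k\ell_k\ell_{k+1}\Big(\frac{d_k}{\ell_k}-\frac{d_{k+1}}{\ell_{k+1}}\Big)^2.\tag{6}$$

*Proof.* See Appendix A.

**Relation to reflected and extrapolated methods.** Iteration (3) has the form of the forward-reflected-backward method of Malitsky and Tam [15] and of the operator extrapolation method of Kotsalis, Lan and Li [12]. The telescoping argument behind (4) is essentially theirs, and [12] obtains the factor $(1+1/\kappa)^{-1}$ under the strong Minty condition. Our additions are the optimal weights and the proof that no algorithm improves on the resulting bound.

**Relation to the forward-backward-forward method.** With $A_k=1$ and $(La_1,La_2,\dots)=(1,0,1,0,\dots)$, iteration (3) is Tseng's projected method [16] with step $1/L$.

**Differences with earlier lower bounds.** Guille-Escuret et al. [17] proved that gradient descent is exactly optimal under a restricted secant inequality and a one-point upper bound on the gradient. Their class has no Lipschitz condition between iterates, and its complexity has order $\kappa^2$.

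Matching a method's certificate with a hard instance follows the approach of Drori and Taylor [8], [9]. Hiding a chain behind small dead zones is a technique from [18], [19]. Our construction uses constraints to end each edge of the staircase, and couples the two players so that nothing is lost in the Lipschitz constant.

## IV. Convergence and Optimality Analysis

### A. Exact Complexity for Convex Growth

For $\ell\in[0,\infty)^{N+1}$, write $S_k=\sum_{t=k+1}^{N+1}\ell_t^2$. Consider the *staircase program*
$$\text{maximize }\ell_{N+1}\quad\text{subject to}\quad S_0\le R^2,\qquad \psi(S_k)\le L\ell_k\ell_{k+1}\quad(1\le k\le N).\tag{7}$$
In the variables $\ell_k^2$, with objective $\ell_{N+1}^2$, this is a convex program.

**Theorem 2 (Exact minimax error).** Let Assumption 3 hold and let $N\ge1$. Then $\mathcal E_N$ equals the optimal value of (7).

Let $\ell$ be optimal. In the convex form of (7), let $A_0$ be the multiplier of the first constraint and $2a_1,\dots,2a_N$ those of the others. Set
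$$A_k=A_{k-1}+2a_k\psi'(S_k).\tag{8}$$
Then (3) satisfies $\|z_N-z^*\|\le\mathcal E_N$ on every problem obeying Assumptions 1 and 2. The same guarantee holds for every $L$-Lipschitz operator obeying Assumption 2 on any closed convex set.

*Proof.* The upper bound is in Appendix B. The lower bound is in Appendices C and D.

In particular, min-max problems and variational inequalities have the same complexity in this class. For unconstrained quadratics, min-max problems are strictly easier [7].

### B. Exact Complexity under the Strong Minty Condition

Define the Fibonacci polynomials in $q$, and their growth factor, by
$$\varphi_0=0,\qquad\varphi_1=1,\qquad\varphi_{j+1}=q\varphi_j+\varphi_{j-1},\qquad\lambda=\frac q2+\sqrt{1+\frac{q^2}4}.$$
Thus $\lambda^2=1+q\lambda$.

**Theorem 3 (Closed form).** Let $\psi(s)=\mu s$, $\kappa\ge2$ and $N\ge2$. Then
$$\boxed{\ \mathcal E_N=\frac{R}{\varphi_N+\sqrt{\varphi_{N-1}\varphi_{N+1}}}\ }\tag{9}$$
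Define $P_0=1$, $P_1=\sqrt{\varphi_{N-1}/\varphi_{N+1}}$ and $P_{j+1}=qP_j+P_{j-1}$. The value (9) is attained by (3) with
$$A_k=\frac{P_{k+1}}{P_{N-k}},\qquad a_k=\frac{A_k-A_{k-1}}{2\mu}.\tag{10}$$

*Proof.* See Appendix E.

These weights depend on the budget $N$. Little is lost by using constant coefficients.

**Corollary 4 (Optimal linear rate).** Let $\psi(s)=\mu s$ and $\kappa>1$. Then $\mathcal E_N\ge\lambda^{-N}R$ for every $N\ge1$. Under Assumptions 1 and 2, the iteration
$$z_{k+1}=\Pi\Big(z_k-\frac{\lambda}{2L}F_k-\frac1{2\lambda L}(F_k-F_{k-1})\Big)$$
satisfies $\|z_N-z^*\|\le\sqrt2\,\lambda^{-N}R$ for every $N\ge1$.

*Proof.* See Appendix F.

The optimal factor for the squared distance is therefore
$$\lambda^{-2}=1-\kappa^{-1}+\tfrac12\kappa^{-2}+O(\kappa^{-3}).$$
As $\kappa\to\infty$, both coefficients approach $1/(2L)$. So do those of (2) under the tuning $\eta=1/(L+\mu)$ proposed in [1].

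### C. Comparison with the Continuous Flow

Along the projected saddle flow, (1) gives $\frac d{dt}\|z-z^*\|^2\le-2\psi(\|z-z^*\|^2)$. This certifies distance $\varepsilon$ after time
$$t(\varepsilon)=\int_{\varepsilon^2}^{R^2}\frac{ds}{2\psi(s)}.$$

**Corollary 5 (Flow time per gradient).** Under Assumption 3, for every $N\ge1$,
$$(N-1)\frac{\log(1+q)}q\le2L\,t(\mathcal E_N)\le\lambda N.$$

*Proof.* See Appendix F.

For small $q$ and large $N$, one optimally used gradient is thus worth $1/(2L)$ units of certified flow time, whatever the shape of $\psi$.

### D. Exact Complexity without Growth

When $\psi=0$, we measure the expected gap $\mathbb E\langle F(\bar z),\bar z-z^*\rangle$. Averages of this form underlie the $O(1/N)$ duality gap bounds for convex-concave problems [20]. Put
$$c_N=\begin{cases}N+1,&N\text{ odd},\\ \sqrt{N(N+2)},&N\text{ even}.\end{cases}$$

**Theorem 6 (Exact expected gap).** Let $N\ge1$. Over problems satisfying Assumptions 1 and 2 with $\psi=0$,
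$$\inf_{\text{algorithms}}\ \sup_{\text{problems},\,z^*}\ \mathbb E\langle F(\bar z),\bar z-z^*\rangle=\frac{LR^2}{c_N}.$$
The value is attained by a randomly selected iterate of (3). For odd $N$, it is attained by Tseng's projected method with step $1/L$.

*Proof.* See Appendix G.

## V. Numerical Example

Take $L=2$, $\mu=1$ and $N=3$. Then $(P_0,\dots,P_4)=(1,\frac23,\frac43,\frac43,2)$, and the optimal method is
$$z_1=\Pi\big(z_0-\tfrac12F_0\big),\qquad z_2=\Pi\big(z_1-\tfrac12F_1-\tfrac14(F_1-F_0)\big),\qquad z_3=\Pi\big(z_2-\tfrac14(F_2-F_1)\big).$$
Inequalities (1) and (4) give
$$\tfrac12(d_1-d_2)^2+\tfrac12(d_2-2d_3)^2+2\|z_3-z^*\|^2\le\tfrac12R^2,$$
so three gradients halve the distance.

The matching staircase is $\ell=(2,2,1,\sqrt3)$, with $(S_0,\dots,S_3)=(12,8,4,3)$. It is feasible for (7) with $R^2=12$, and its last edge is $R/2$. No three-call algorithm can therefore guarantee a ratio below $1/2$.

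Table II evaluates (9) for other budgets.

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\mathcal E_N/R$ | 0.618 | 0.500 | 0.380 | 0.301 | 0.233 |
| $\lambda^{-N}$ | 0.610 | 0.476 | 0.372 | 0.290 | 0.227 |

*Table II. The exact minimax error and its geometric lower bound for $\kappa=2$.*

## VI. Conclusion and Future Work

For smooth constrained min-max problems satisfying a one-point dissipation inequality, the energy balance of weighted DGDA loses nothing. Its optimal weights and the hardest problems come from the dual and primal solutions of one convex program. Under the strong Minty condition, the factor $1-\kappa^{-1}$ cannot be improved to first order.

The lower bounds use constraints, high dimension and objectives that are not convex-concave. They do not determine the optimal constants for the unconstrained or the convex-concave subclass. Those cases, and the stochastic setting, are left for future work.

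## Appendix

### A. Proof of Lemma 1

Put $e_k=F_k-F_{k-1}$ and $d_0=0$, so that $\|e_k\|\le Ld_k$ for $0\le k\le N$. Define the storage function
$$V_k=A_k\|z_k-u\|^2-2a_k\langle e_k,z_k-u\rangle.$$
The projection in (3) gives
$$\langle A_k(z_{k+1}-z_k)+a_{k+1}F_k+a_ke_k,\ z_{k+1}-u\rangle\le0.$$
Multiply by two and substitute
$$\begin{aligned}
2\langle z_{k+1}-z_k,z_{k+1}-u\rangle&=\|z_{k+1}-u\|^2-\|z_k-u\|^2+d_{k+1}^2,\\
F_k&=F_{k+1}-e_{k+1},\\
\langle e_k,z_{k+1}-u\rangle&\ge\langle e_k,z_k-u\rangle-Ld_kd_{k+1}.
\end{aligned}$$
The result is
$$V_{k+1}-V_k+2a_{k+1}\langle F_{k+1},z_{k+1}-u\rangle-(A_{k+1}-A_k)\|z_{k+1}-u\|^2+A_kd_{k+1}^2-2La_kd_kd_{k+1}\le0.$$
Sum over $0\le k<N$. Since $V_0=A_0\|z_0-u\|^2$ and $V_N\ge A_Nd_{N+1}^2-2La_Nd_Nd_{N+1}$, we obtain (4). The value $F_N$ appears only in the analysis.

To verify (6), expand its right side. The mixed terms agree with those of $T$, and the coefficients of the $d_k^2$ agree by (5). ∎

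### B. Proof of Theorem 2: Upper Bound

*Existence of the weights.* The feasible set of (7) is compact. Since $\psi(s)\le Ls$ on $[0,R^2]$, the point $\ell_k=3^{-k}R$ satisfies every constraint strictly. An optimal point therefore exists and has $\ell_{N+1}>0$. Then $\psi(S_k)>0$ for $k\le N$, so all its entries are positive.

In the variables $\ell_k^2$, the program is convex, satisfies Slater's condition and is differentiable at the optimum. Its Lagrangian is
$$\ell_{N+1}^2-A_0(S_0-R^2)-\sum_{k=1}^N2a_k\big(\psi(S_k)-L\ell_k\ell_{k+1}\big),\qquad A_0,a_k\ge0.$$
With $A_k$ defined by (8), stationarity with respect to the $\ell_k^2$ is exactly (5) with $\nu=1$.

If $A_0=0$, then (5) and (8) successively give $a_k=A_k=0$ for all $k$. This contradicts the last equation of (5). Hence all $A_k$ are positive, and complementary slackness gives
$$S_0=R^2,\qquad a_k\psi(S_k)=La_k\ell_k\ell_{k+1}.\tag{11}$$

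*The guarantee.* We use only (5) with some $\nu>0$, together with (8) and (11). Take $u=z^*$ in (4). By (1) and convexity,
$$\langle F_k,z_k-z^*\rangle\ge\psi(S_k)+\psi'(S_k)\big(\|z_k-z^*\|^2-S_k\big).$$
By (8) and (11), the $k$-th bracket in (4) is therefore at least
$$2La_k\ell_k\ell_{k+1}-(A_k-A_{k-1})S_k.$$
Exchanging the order of summation gives
$$\sum_{k=1}^N(A_k-A_{k-1})S_k=\sum_{t=1}^{N+1}A_{t-1}\ell_t^2-A_0R^2.$$
So the brackets sum to at least $A_0R^2-T(\ell)$, and (4) yields $T(d)\le T(\ell)$.

By (6), $T(d)\ge\nu d_{N+1}^2$ and $T(\ell)=\nu\ell_{N+1}^2$. Hence $\|z_N-z^*\|\le\ell_{N+1}$. ∎

### C. The Hard Instances

Put $n=N+1$, fix positive numbers $\ell_0,\ell_1,\dots,\ell_n$, and keep the notation $S_k=\sum_{t=k+1}^n\ell_t^2$. For an integer $M$, let
$$X=Y=\prod_{t=1}^n\Big\{\xi\in\mathbb R^M:\ \xi\ge0,\ \sum_i\xi_i\le\ell_t/\sqrt2\Big\},\qquad z_0=0.$$

In each block $t$, mark one index $i_t\in\{1,\dots,M\}$, the same for both players. Write the marked coordinates as
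$$x_{t,i_t}=\ell_t\alpha_t/\sqrt2,\qquad y_{t,i_t}=\ell_t\beta_t/\sqrt2,$$
and set $\alpha_0=\beta_0=1$. On $C$ we have $\alpha_t,\beta_t\in[0,1]$. Let $z^\perp=(x^\perp,y^\perp)$ collect the unmarked coordinates.

Let $z^*$ be the point with all $\alpha_t=\beta_t=1$ and $z^\perp=0$. Then $\|z^*\|^2=S_0$, and on $C$,
$$\|z-z^*\|^2=\frac12\sum_{t=1}^n\ell_t^2\big[(1-\alpha_t)^2+(1-\beta_t)^2\big]+\|z^\perp\|^2\le2S_0.\tag{12}$$
Finally, define
$$G(z)=\frac12\sum_{k=0}^{N}\ell_k\ell_{k+1}\big[\alpha_k(1-\alpha_{k+1})+\beta_k(1-\beta_{k+1})\big].$$

We will use the weights
$$\pi_k=\alpha_1\cdots\alpha_k(1-\alpha_{k+1})\quad(0\le k\le N),\qquad\pi_n=\alpha_1\cdots\alpha_n.$$
On $C$ they are nonnegative and sum to one. They also satisfy
$$\alpha_k(1-\alpha_{k+1})\ge\pi_k,\qquad\sum_{k<t}\pi_k=1-\alpha_1\cdots\alpha_t\ge1-\alpha_t.\tag{13}$$
The same statements hold with $\beta$ in place of $\alpha$.

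**Lemma 7 (Hidden staircase).** Let $0<L'<L$ and $0<\varepsilon<1$. There is an $M$ with the following property. For every $N$-call algorithm, there are marks and a function $f$ satisfying Assumption 1 such that:

1. $\langle F(z),z-z^*\rangle\ge L'\big(G(z)+\|z^\perp\|^2\big)$ for all $z\in C$.
2. With probability at least $1-\varepsilon$, the output has $\alpha_n\le\varepsilon$ and $\beta_n\le\varepsilon$.

*Proof.* Choose $\sigma\in(0,1)$ with $L(1-\sigma)/(1+\sigma)\ge L'$. It suffices to construct a function with $(1+\sigma)$-Lipschitz gradient that satisfies item 2, and item 1 with $1-\sigma$ in place of $L'$. Multiplication by $L/(1+\sigma)$ then gives the lemma.

*Step 1: A quadratic model.* On the marked subspace, use the orthonormal coordinates
$$p_t=\frac{x_{t,i_t}+y_{t,i_t}}{\sqrt2},\qquad r_t=\frac{x_{t,i_t}-y_{t,i_t}}{\sqrt2},$$
and introduce the constants $p_0=\ell_0$ and $r_0=0$. Set
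$$f^\circ=-\sum_{t=1}^np_{t-1}r_t+\tfrac12\|x^\perp\|^2-\tfrac12\|y^\perp\|^2.$$

For any saddle function, the $p_t$-component of $F$ is $\partial f/\partial r_t$, and the $r_t$-component is $\partial f/\partial p_t$. At $z^*$ we have $p_t=\ell_t$ and $r_t=0$. Hence
$$\langle F^\circ(z),z-z^*\rangle=\sum_{t=1}^n\big[p_{t-1}(\ell_t-p_t)-r_{t-1}r_t\big]+\|z^\perp\|^2=G(z)+\|z^\perp\|^2.\tag{14}$$
The last equality uses
$$p_{t-1}p_t+r_{t-1}r_t=\tfrac12\ell_{t-1}\ell_t(\alpha_{t-1}\alpha_t+\beta_{t-1}\beta_t).$$

The products $p_{t-1}r_t$ involve disjoint pairs of orthonormal coordinates. Their Hessians therefore occupy separate blocks, and their norms do not add.

*Step 2: Dead zones.* For $v=(p,r)\in\mathbb R^2$, let $B(v)=pr\,\theta(\log\|v\|)$. Here $\theta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[0,\infty)$, and vanishes far enough to the left. Differentiation gives
$$\|\nabla^2B\|\le1+O(\|\theta'\|_\infty+\|\theta''\|_\infty).$$
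Make the transition of $\theta$ so slow that $\|\nabla^2B\|\le1+\sigma/2$. Then $B=0$ on $\{\|v\|\le2c\}$ for some $c\in(0,1/2)$.

For $\delta>0$, put $B_\delta(v)=\delta^2B(v/\delta)$ and $h(\xi)=\frac12(\xi-c\delta)_+^2$. Define
$$\tilde f=-\ell_0r_1-\sum_{t=2}^nB_\delta(p_{t-1},r_t)+\sum_{t=1}^n\sum_{i\ne i_t}\big[h(x_{t,i})-h(y_{t,i})\big].\tag{15}$$
The terms again depend on disjoint sets of orthonormal coordinates, so $\nabla\tilde f$ is $(1+\sigma/2)$-Lipschitz.

*Step 3: The dissipation inequality survives.* Let $z\in C$ and $D=\sum_{t=1}^n(2-\alpha_t-\beta_t)$. Constants in this step depend only on $\ell_0,\dots,\ell_n$. By (13),
$$G(z)\ge\frac{\min_k\ell_k\ell_{k+1}}{2n}\,D.\tag{16}$$
Replacing $f^\circ$ by $\tilde f$ introduces two errors into (14).

First, $\xi h'(\xi)\ge\xi^2-\delta\xi$ for $\xi\ge0$. The simplex constraints bound the sum of all unmarked coordinates by $D\max_t\ell_t$. The resulting loss is $O(\delta D)$.

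Second, $\nabla B_\delta$ differs from $\nabla(pr)$ only where $\|v\|<\delta$, and by at most $3\delta$. By (12), the resulting loss is $O(\delta)$. It occurs only if $p_t<\delta$ for some $t\ge1$. For $\delta<\frac12\min_t\ell_t$, this implies $D\ge1$. So this loss is also $O(\delta D)$.

By (16), we can fix $\delta$, independently of $M$ and the marks, so that the total loss is at most $\sigma G(z)$. We also require $\sqrt2\,c\delta\le\varepsilon\ell_n$. This gives item 1.

*Step 4: Distant queries.* The set $C$ lies in the ball of radius $\sqrt{S_0}$ about the origin. Since $\tilde f(0)=0$ and $\|\nabla\tilde f(0)\|=\ell_0$, outside that ball we have
$$|\tilde f(z)|\le K\|z\|^2,\qquad\|\nabla\tilde f(z)\|\le K\|z\|,$$
with $K$ independent of $M$ and the marks.

Set $f(z)=\vartheta(\log\|z\|)\tilde f(z)$. The smooth cutoff $\vartheta$ takes values in $[0,1]$, equals $1$ for $\|z\|\le2\sqrt{S_0}$, and vanishes for $\|z\|\ge R_\infty$. Almost everywhere,
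$$\|\nabla^2f\|\le1+\sigma/2+O\big(K(\|\vartheta'\|_\infty+\|\vartheta''\|_\infty)\big).$$
A sufficiently slow transition makes this at most $1+\sigma$, with $R_\infty$ independent of $M$ and the marks. The function is unchanged near $C$.

*Step 5: One block per call.* Call block $t$ *dormant* at $z$ if $|x_{t,i_t}|<c\delta$ and $|y_{t,i_t}|<c\delta$.

For $1\le k\le N$, obtain $f^{[k]}$ from $f$ by making two changes in (15):

- Delete the terms $B_\delta(p_{t-1},r_t)$ with $t>k$.
- In blocks $t>k$, include the terms involving $h$ for all $M$ indices.

The function $f^{[k]}$ depends only on the marks $i_1,\dots,i_k$. If blocks $k,\dots,n$ are dormant at $z$, then all deleted and added terms vanish near $z$, so $f=f^{[k]}$ there. The two functions also agree near any point with $\|z\|>R_\infty$.

Choose the marks independently and uniformly. Consider an auxiliary run in which the $k$-th call is answered using $f^{[k]}$. Regard its output as point number $n$. Conditional on the algorithm's random seed, point number $k$ depends only on $i_1,\dots,i_{k-1}$.

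A point of norm at most $R_\infty$ has at most $R_\infty^2/(c\delta)^2$ coordinates of magnitude at least $c\delta$. By a union bound, the following holds with probability at least
$$1-\frac{n^2R_\infty^2}{(c\delta)^2M}:$$
for every $k$, point number $k$ either has norm greater than $R_\infty$ or has blocks $k,\dots,n$ dormant.

On this event, induction on $k$ shows that the true run agrees with the auxiliary run. The output lies in $C$, so its block $n$ is dormant. This gives $\alpha_n,\beta_n\le\varepsilon$.

Take $M$ large enough that the probability is at least $1-\varepsilon$. By averaging, some fixed choice of marks satisfies item 2. ∎

### D. Proof of Theorem 2: Lower Bound

Let $\ell_1,\dots,\ell_n$ be positive and satisfy the constraints of (7) strictly. Such points approach the optimum: take convex combinations, in the variables $\ell_k^2$, of an optimal point and the strictly feasible point from Appendix B.

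Choose $L'<L$ close enough to $L$, and then $\ell_0$ large enough, that
$$L'\ge\psi'(2R^2),\qquad L'\ell_k\ell_{k+1}\ge\psi(S_k)\quad(0\le k\le N).$$
Apply Lemma 7. We must check that its instance satisfies (1) at every point of $C$.

Since $S_n=0$, (13) and Jensen's inequality give
$$L'\sum_{k=0}^N\ell_k\ell_{k+1}\alpha_k(1-\alpha_{k+1})\ge\sum_{k=0}^n\pi_k\psi(S_k)\ge\psi\Big(\sum_{k=0}^n\pi_kS_k\Big).$$
Moreover,
$$\sum_{k=0}^n\pi_kS_k=\sum_{t=1}^n\ell_t^2\sum_{k<t}\pi_k\ge\sum_{t=1}^n\ell_t^2(1-\alpha_t)^2.$$
Average these bounds with their counterparts for $\beta$. Since $\psi$ is convex and increasing, (12) yields
$$L'G(z)\ge\psi\big(\|z-z^*\|^2-\|z^\perp\|^2\big)\ge\psi\big(\|z-z^*\|^2\big)-L'\|z^\perp\|^2.$$
The last step uses $\|z-z^*\|^2\le2R^2$ and $\psi'(2R^2)\le L'$.

Item 1 of Lemma 7 now gives (1). Also $\|z_0-z^*\|^2=S_0\le R^2$, so the instance belongs to the class. By item 2 and (12),
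$$\mathbb E\|\bar z-z^*\|\ge(1-\varepsilon)^2\ell_n.$$
Letting $\varepsilon\to0$ and $\ell$ approach the optimum of (7) completes the proof. ∎

### E. Proof of Theorem 3

We exhibit a feasible point and nonnegative weights satisfying (5), (8) and (11), with $\nu>0$. Appendix B then gives $\mathcal E_N\le\ell_{N+1}$, and feasibility with Theorem 2 gives the reverse inequality. By homogeneity, we may scale $\ell$ to $S_0=R^2$ at the end.

*Two facts about the sequence.* Write $\tau=P_1$. We have $\varphi_{N+1}=(1+q^2)\varphi_{N-1}+q\varphi_{N-2}$ and $0\le q\varphi_{N-2}\le\varphi_{N-1}$. Since $q\le1/2$, this gives
$$q^2\le\frac1{2+q^2}\le\tau^2<1.$$
Also $P_j=\varphi_j\tau+\varphi_{j-1}$ for $j\ge1$. The definition of $\tau$ therefore yields
$$P_N=\tau P_{N+1},\qquad P_{N+1}=\varphi_N+\sqrt{\varphi_{N-1}\varphi_{N+1}}.\tag{17}$$

*Feasibility.* Set $\ell_k=P_{N+1-k}$ for $1\le k\le N$, and $\ell_{N+1}=\sqrt{\tau/q}$. Summing the identity $qP_j^2=P_jP_{j+1}-P_{j-1}P_j$ gives
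$$qS_k=P_{N-k}P_{N-k+1}\qquad(0\le k\le N).\tag{18}$$
Thus the constraints with $1\le k<N$ hold with equality. The constraint with $k=N$ reads $\tau\le\tau\sqrt{\tau/q}$, which holds because $\tau\ge q$.

*Nonnegativity.* Extend (10) by $A_{-1}=P_0/P_{N+1}$, and put $s_j=\log(P_{j+1}/P_j)$. Then
$$A_k/A_{k-1}=\exp(s_k+s_{N-k})\qquad(0\le k\le N).$$
By (17), $s_0+s_N=0$, so $a_0=a_N=0$.

We have $s_{j+1}=g(s_j)$, where $g(s)=\log(q+e^{-s})$ is $1$-Lipschitz and fixes $\log\lambda$. Since $s_0<0<\log\lambda$, it follows that $s_j\ge s_0$ for all $j$. Applying $g$ a total of $N-k$ times gives
$$|s_N-s_{N-k}|\le s_k-s_0.$$
Hence $s_k+s_{N-k}\ge s_0+s_N=0$, and all $a_k$ are nonnegative. Because $a_N=0$, complementary slackness holds. Equation (8) holds by definition.

*Stationarity.* For $1\le k\le N$, put $j=N+1-k$. Then
$$\begin{aligned}
2qL(a_{k-1}P_{j+1}+a_kP_{j-1})
&=(A_{k-1}-A_{k-2})P_{j+1}+(A_k-A_{k-1})P_{j-1}\\
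&=qA_{k-1}P_j+P_{k+1}-P_{k-1}\\
&=2qA_{k-1}P_j.
\end{aligned}$$
This is the $k$-th equation of (5). At $k=1$ and $k=N$, the entries that do not correspond to an edge are multiplied by $a_0=0$ and $a_N=0$. The last equation of (5) holds with $\nu=A_N>0$.

Finally, (17) and (18) give
$$\frac{\ell_{N+1}^2}{S_0}=\frac{\tau}{P_NP_{N+1}}=\frac1{P_{N+1}^2},$$
which proves (9). ∎

### F. Proof of Corollaries 4 and 5

*A feasible staircase.* Define
$$S_{k-1}=S_k+\lambda\psi(S_k)/L,$$
choosing $S_N>0$ by continuity so that $S_0=R^2$. Put $\ell_k^2=S_{k-1}-S_k$ for $k\le N$, and $\ell_{N+1}^2=S_N$.

For $1\le k<N$, the slope bound gives $\psi(S_k)\le(1+q\lambda)\psi(S_{k+1})=\lambda^2\psi(S_{k+1})$. Therefore
$$L^2\ell_k^2\ell_{k+1}^2=\lambda^2\psi(S_k)\psi(S_{k+1})\ge\psi(S_k)^2.$$
For $k=N$, the constraint follows from $\lambda LS_N\ge\psi(S_N)$.

By Theorem 2, $\mathcal E_N^2\ge S_N$. Consequently,
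$$2L\,t(\mathcal E_N)\le\sum_{k=1}^N\frac{L(S_{k-1}-S_k)}{\psi(S_k)}=\lambda N.$$
If $\psi(s)=\mu s$, then $S_0=\lambda^{2N}S_N$, so $\mathcal E_N\ge\lambda^{-N}R$.

*The other inequality in Corollary 5.* Take an optimal staircase, for which $S_0=R^2$ and $S_N=\mathcal E_N^2$. Put $u_k=L\ell_k^2/\psi(S_k)$ for $1\le k\le N$. The slope bound gives
$$L\int_{S_k}^{S_{k-1}}\frac{ds}{\psi(s)}\ge\frac{\log(1+qu_k)}q.$$
Feasibility implies $u_ku_{k+1}\ge1$ for $k<N$, and hence $(1+qu_k)(1+qu_{k+1})\ge(1+q)^2$. Summing over $\lfloor N/2\rfloor$ disjoint pairs proves the claim.

*The constant-coefficient method.* Take $A_k=\lambda^{2k}$, and $a_k=\lambda^{2k-1}/(2L)$ for $k\ge1$. Then (3) is the iteration in Corollary 4. Since $A_k-A_{k-1}=2\mu a_k$, every bracket in (4) is nonnegative at $u=z^*$. Furthermore,
$$2La_kd_kd_{k+1}\le\tfrac12\big(A_{k-1}d_k^2+A_kd_{k+1}^2\big).$$
Thus $\frac12\lambda^{2N}\|z_N-z^*\|^2\le T(d)\le R^2$. ∎

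### G. Proof of Theorem 6

Set $A_k=1$ and $a_0=a_{N+1}=0$. Choose the remaining weights as follows.

- For odd $N$, let $La_k=1$ for odd $k$, and $La_k=0$ for even $k$.
- For even $N$, let $La_k=(N+1-k)/c_N$ for odd $k$, and $La_k=k/c_N$ for even $k$.

Put $\gamma=R^2/c_N$ and $\ell_k^2=\gamma L(a_{k-1}+a_k)$ for $1\le k\le N+1$. For odd $N$, every $\ell_k^2$ equals $\gamma$. For even $N$, they alternate between $\gamma N/c_N$ and $\gamma(N+2)/c_N$. In both cases,
$$\ell_k\ell_{k+1}=\gamma,\qquad S_0=R^2,\qquad 2L\sum_{k=1}^Na_k=c_N,$$
and (5) holds with $\nu=0$.

*Upper bound.* By (6), $T(d)\ge0$. Return $\bar z=z_k$ with probability proportional to $a_k$. Then (4) gives, for every $u\in C$,
$$\mathbb E\langle F(\bar z),\bar z-u\rangle\le\frac{L\|z_0-u\|^2}{c_N}.$$
For odd $N$, these are the weights of Tseng's method.

*Lower bound.* Apply Lemma 7 to the same staircase, with $\ell_0=\gamma/\ell_1$. Item 1 gives the Minty condition. By (13),
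$$G(z)\ge\gamma\Big(1-\frac{\alpha_n+\beta_n}2\Big).$$
Items 1 and 2 therefore give
$$\mathbb E\langle F(\bar z),\bar z-z^*\rangle\ge(1-\varepsilon)^2L'\gamma.$$
Letting $\varepsilon\to0$ and $L'\to L$ yields $LR^2/c_N$. ∎
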